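# Optimal robustness of Gaussian measurements for approximately Gaussian mixed states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment-based tomography returns a Gaussian state that can be far from the best Gaussian approximation of the target. We determine how much other reconstruction rules can gain. Suppose that an $n$-mode state is within trace distance $\eta$ of a possibly mixed Gaussian state with bounded covariance and bounded displacement per mode. Once $N$ exceeds a fixed polynomial in $n/\eta$, the optimal worst-case error of a Gaussian reconstruction from Gaussian measurements on $N$ copies is of order
$$\min\bigl\{1,\ \eta\max\{1,\sqrt n/(\ln N)^{3/2}\}\bigr\}.$$
Heterodyne detection attains this error without any tail assumption, although our estimator is not computationally efficient. The lower bound covers adaptive and collective Gaussian protocols. When $\ln N$ is below a small multiple of $n^{1/3}$, it also covers non-Gaussian outputs and is realised by coherent states under correlated phase noise.

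## I. Introduction

Gaussian states of light are described by their first two moments, which heterodyne detection measures directly. This makes their tomography efficient in trace distance [2,3]. Optimal sample complexities are now known for Gaussian measurements, up to weak energy factors [4], for general measurements [5], at intermediate temperatures [6], and for non-adaptive schemes [7]. These results assume that the measured state is exactly Gaussian.

Stochastic phase noise breaks this assumption. Swain, Ralph, Eisert and Walk [1] showed that, under a sub-Gaussian condition, moment-based heterodyne tomography then has error at most $\delta_{\rm NG}+\varepsilon$. Here $\delta_{\rm NG}$ is the distance from the target to the Gaussian state with the same moments, and $\varepsilon$ is a statistical error. They note that another Gaussian state may be closer, and ask how many more samples it would take to lower the approximation error with a richer estimator.

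The natural benchmark is the distance $\eta$ to the closest Gaussian state. Moment matching can miss it by a factor of order $n$, even for phase noise (Proposition 5). Heterodyne detection is informationally complete, so unlimited data remove this factor. The question is how fast it can decrease with the number $N$ of copies.

Here we answer this question up to constants, for benchmarks with bounded covariance and displacement per mode. Beyond a polynomial number of copies, the optimal factor is $\sqrt n/(\ln N)^{3/2}$ until it reaches a constant. Adaptivity, squeezed ancillas and joint Gaussian operations do not improve on heterodyne detection. The closest earlier result [8] concerns pure benchmarks and infidelity, where Gaussian measurements achieve a constant factor efficiently. For mixed benchmarks in trace distance they cannot.

## II. Optimal error for approximately Gaussian mixed states

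### A. Setting considered

As in Ref. [1], the vacuum covariance is the identity, $\rho_{\rm G}(\Sigma,m)$ is the Gaussian state with covariance $\Sigma$ and mean $m$, and $D_{\rm tr}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. Fix $b\ge4$ and define
$$\mathcal G_b=\{\rho_{\rm G}(\Sigma,m):\ \|\Sigma\|_\infty\le b,\ \|m\|_2^2\le bn\},\qquad
\operatorname{opt}(\varrho)=\min_{G\in\mathcal G_b}D_{\rm tr}(\varrho,G).$$
The class contains mixed, squeezed and entangled states. We write $K$ for constants that depend only on $b$ and may change between occurrences, and $x\lesssim y$ for $x\le Ky$.

A *phase-noisy state* has the form $\int U_\phi\rho_{\rm in}U_\phi^\dagger\,dp(\phi)$. Here $\rho_{\rm in}$ is Gaussian, $U_\phi$ rotates mode $j$ by $\phi_j$, and $p$ is any joint distribution of the phases. This is the model of Proposition 3 in Ref. [1].

A *Gaussian protocol* acts jointly on $N$ independent copies. It may use Gaussian ancillas, Gaussian unitaries, general-dyne measurements, and arbitrary classical feed-forward and post-processing.

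### B. Preliminaries

We use three known facts.

**(F1)** On inputs with non-negative Wigner function, a Gaussian protocol can be simulated by applying a fixed Markov kernel to one Wigner sample per copy [9,4].

**(F2)** By Theorem 1 of Ref. [1], which builds on Ref. [3],
$$D_{\rm tr}\bigl(\rho_{\rm G}(\Sigma,m),\rho_{\rm G}(\Sigma',m')\bigr)\le\tfrac{1+\sqrt3}{8}\operatorname{Tr}\bigl[(\Sigma^{-1}+\Sigma'^{-1})|\Sigma-\Sigma'|\bigr]+\tfrac12\|\Sigma'^{-1/2}(m-m')\|_2 .$$

**(F3)** Suppose that the normal laws $\mathcal N(m,H)$ and $\mathcal N(m',H')$ have total variation distance $d$ below a universal constant $d_0$. Then $\|H^{-1/2}H'H^{-1/2}-I\|_F$ and $\|H^{-1/2}(m-m')\|_2$ are at most a universal multiple of $d$ [10].

### C. Main results

**Theorem 1 (Lower bound under phase noise).** *There is a universal $c>0$ with the following property. Let $\eta\in(0,1]$, $N\ge1$ and $\ln(2N)\le cn^{1/3}$. There are two phase-noisy states $\varrho_0,\varrho_1$, obtained from the same coherent input with one photon per mode on average, such that $\operatorname{opt}(\varrho_i)\le\eta$. Every Gaussian protocol on $N$ copies, whose output $\widetilde\rho$ may be any state, satisfies*
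$$\Pr\left[D_{\rm tr}(\varrho_i,\widetilde\rho)\ge c\min\Bigl\{1,\frac{\eta\sqrt n}{(\ln 2N)^{3/2}}\Bigr\}\right]\ge\frac38$$
*on input $\varrho_i$, for at least one $i$.*

The proof is given in Appendix B. We construct two distributions of the noise strength with many equal moments. Each gives a state near a Gaussian state. The two states are far apart, but their Wigner functions are exponentially close.

**Theorem 2 (Matching heterodyne reconstruction).** *For $L\ge1$, put $C_L=\max\{1,\sqrt n/L^{3/2}\}$. Let $\varepsilon,\delta\in(0,1/2)$ and*
$$N\ge e^{KL}\,\frac{n^2\ln(n/\varepsilon)+\ln(1/\delta)}{\varepsilon^2}.$$
*For every $n$-mode state $\varrho$, Algorithm 1 maps $N$ heterodyne outcomes to a state $\widetilde G\in\mathcal G_b$ such that, with probability at least $1-\delta$,*
$$D_{\rm tr}(\varrho,\widetilde G)\le KC_L\,[\operatorname{opt}(\varrho)+\varepsilon].$$

The target need not have finite moments. The proof is given in Appendix C.

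Let $R(n,N,\eta)$ be the infimum of the errors that a Gaussian protocol on $N$ copies, with outputs in $\mathcal G_b$, can guarantee with probability $2/3$ for all $\varrho$ with $\operatorname{opt}(\varrho)\le\eta$.

**Corollary 3 (Optimal error).** *For $\eta\in(0,1/2)$ and $N\ge K(n/\eta)^6$,*
$$R(n,N,\eta)=\Theta\left(\min\Bigl\{1,\ \eta\max\Bigl\{1,\frac{\sqrt n}{(\ln N)^{3/2}}\Bigr\}\Bigr\}\right),$$
*with constants depending only on $b$.*

*Proof.* For the upper bound, apply Theorem 2 with $\varepsilon=\eta$, $\delta=1/3$ and $e^{KL}=\sqrt N$. Theorem 1 gives the lower bound when $\ln(2N)\le cn^{1/3}$. Otherwise it suffices to show $R\ge\eta$. Mix the vacuum with weight $\eta$ of a $k$-photon state. Mean photon numbers in $\mathcal G_b$ are bounded, so the distance of this mixture from $\mathcal G_b$ tends to $\eta$ as $k\to\infty$. $\square$

Equivalently, consider a target error $C\eta$ with $K\le C<c/\eta$. Then $\frac12\exp[\Omega((n/C^2)^{1/3})]$ copies are necessary, and $\operatorname{poly}(n/\eta)\exp[O((n/C^2)^{1/3})]$ copies suffice.

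## III. Reconstruction from heterodyne data

An *estimator* of a bounded operator $F$ is a possibly randomised function $f$ of one heterodyne outcome such that $\mathbb E_\rho f=\operatorname{Tr}(F\rho)$ for every state $\rho$. Its *cost* is $\sup_\rho(\mathbb E_\rho|f|^2)^{1/2}$. Let $\mathcal A_L$ consist of the Hermitian operators $A$ with $\|A\|_\infty\le1$ that have an estimator of cost at most $e^{K_0L}$. The constant $K_0$ depends only on $b$.

The norm bound limits the bias caused by non-Gaussianity, and the cost limits the variance. The main step is that these observables separate Gaussian states.

**Proposition 4 (Separation by low-cost observables).** *For a suitable $K_0$, all $L\ge1$ and all $G,G'\in\mathcal G_b$,*
$$D_{\rm tr}(G,G')\le KC_L\sup_{A\in\mathcal A_L}|\operatorname{Tr}A(G-G')|.\tag{1}$$

The proof has three steps. First, we reduce to two thermal states in a common Gaussian frame. Second, we bound their distance by the shift in the mean of a weighted photon number. Third, we detect this shift with a product of Chebyshev polynomials, one for each dyadic scale of the large weights. The polynomials exploit the fact that photon numbers are non-negative.

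We then use a minimum-distance rule in the manner of Yatracos [11].

**Algorithm 1 (Minimum-distance heterodyne reconstruction).**

1. Fix an $\varepsilon$-net $\mathcal N\subset\mathcal G_b$ in trace distance.
2. For every pair in $\mathcal N$, fix an $A\in\mathcal A_L$ attaining at least half the supremum in Eq. (1).
3. For every selected $A$, compute a median-of-means estimate $\widehat a_A$ of $\operatorname{Tr}(A\varrho)$ from the same $N$ outcomes.
4. Return a $\widetilde G\in\mathcal N$ minimising $\max_A|\operatorname{Tr}(A\widetilde G)-\widehat a_A|$.

## IV. Comparison with existing results

The guarantees of Refs. [1,2] are relative to the moment-matched state. Theorem 2 is relative to the closest state in $\mathcal G_b$ and needs neither a noise model nor a tail condition. It improves the worst case, although moment matching can be better for particular states. Theorem 1 shows that allowing non-Gaussian outputs does not improve the worst-case order in its range of $N$.

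Arulandu, Chen, Chen, Li and Ma [8, Theorem 1.4] study pure Gaussian benchmarks in infidelity. In the high-fidelity regime, they obtain $O(\mathrm{opt})+\varepsilon$ with Gaussian measurements and $\widetilde O(n^2/\varepsilon)$ copies. They also show that $\mathrm{opt}+\varepsilon$ can require $\exp[\Omega(n^{1/3})]$ copies. The exponent $n^{1/3}$ therefore already appears in their work, as the cost of approximation factor one. In our setting it is the cost of *every* constant factor, and polynomially many copies cannot achieve any factor $o(\sqrt n/(\ln n)^{3/2})$. We also match the lower bound throughout this range.

Chen et al. [4] showed that, for nearby Gaussian states, trace distance can exceed the total variation distance of the Wigner functions by a factor of order $\sqrt n$, and no more. Their example yields a polynomial separation in sample complexity. It does not imply Theorem 1, because our perturbed Wigner functions must belong to quantum states that are close to the benchmarks in trace distance. Theorem 2 shows that this restriction helps the learner, by precisely the factor $(\ln N)^{3/2}$.

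The obstruction is specific to the measurements. The hypothesis selection of Bădescu and O'Donnell [12], applied to our net after a photon-number cutoff, gives error $O(\operatorname{opt}+\varepsilon)$ from $\operatorname{poly}(n/\varepsilon)$ copies with general measurements.

Priors with matching moments and the dual use of Chebyshev polynomials are established tools in statistics [13]. We adapt both to the present problem.

## V. Example: Phase kicks on a coherent state

Let $\omega_0$ be the single-mode coherent state of amplitude $1$. Let $\omega_t$ be the state obtained by rotating it by $+\varphi$ or $-\varphi$, each with probability $t/2$. If the kick rate $t$ fluctuates between runs according to a law $\pi$ on $[0,1]$, the output is the phase-noisy state
$$\varrho[\pi]=\int\omega_t^{\otimes n}\,d\pi(t).\tag{2}$$

**Proposition 5 (Moment matching can lose a factor of order $n$).** *For $0<\eta\le1/2$, there is a state of the form (2) with $\operatorname{opt}\le\eta$ and $\delta_{\rm NG}\ge1-\eta-(1+2\eta)^{-n/2}$. For $\eta\le1/n$, this is at least $(n/4-1)\eta$.*

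*Proof.* Use kicks by a right angle, with $t=1$ with probability $\eta$ and $t=0$ otherwise. The state is within $\eta$ of $\omega_0^{\otimes n}$, so their overlap is at least $1-\eta$. Its covariance has position block at least $I$, momentum block $(1+4\eta)I$, and no cross terms. The overlap of the moment-matched Gaussian state with $\omega_0^{\otimes n}$ is thus at most $\det[(\Sigma+I)/2]^{-1/2}\le(1+2\eta)^{-n/2}$. Measuring the projector $\omega_0^{\otimes n}$ proves the first bound. The second follows from $(1+2\eta)^{-n/2}\le e^{-n\eta/2}\le1-n\eta/4$. $\square$

The states in Theorem 1 also have the form (2), with small kicks. They have identical reduced states on any $\lceil\ln2N\rceil$ modes, and hence identical moments up to that order. Nevertheless, a displacement followed by on–off detectors distinguishes them with $O(1/\Delta)$ copies, where $\Delta$ is the error bound in Theorem 1.

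## VI. Discussion and conclusion

For benchmarks of bounded covariance and displacement per mode, Corollary 3 gives the optimal robustness of Gaussian measurements up to constants. Changing the reconstruction rule reduces the worst-case loss from at least order $n$ to order $\sqrt n$. Further improvement is only logarithmic in the amount of data, unless non-Gaussian measurements are available.

Three limitations remain. Algorithm 1 searches an exponentially large net. We have not optimised the dependence on $b$. Finally, the hard instances use phases that are correlated through a common noise strength, so Theorem 1 does not apply under a promise of independent phases.

## Appendix A: Gaussian estimates and conventions

The coherent state $|\alpha\rangle$ has quadrature means $(2\operatorname{Re}\alpha_j,2\operatorname{Im}\alpha_j)$. Heterodyne detection of $\rho_{\rm G}(\Sigma,m)$ gives $\mathcal N(m,\Sigma+I)$.

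For a bounded operator $A$, put $\Psi(\alpha)=\langle\alpha|A|\alpha\rangle$ and $A_\alpha=D(\alpha)^\dagger AD(\alpha)$, where $D(\alpha)$ is the displacement operator. Expand $\Psi(\alpha+\alpha')=\langle\alpha'|A_\alpha|\alpha'\rangle$ in the Fock basis. This shows that partial derivatives of each fixed order are bounded by a constant times $\|A\|_\infty$, and that
$$\partial_j\Psi=\langle0|A_\alpha|1_j\rangle,\qquad
\partial_j\bar\partial_l\Psi=\langle1_l|A_\alpha|1_j\rangle-\delta_{jl}\langle0|A_\alpha|0\rangle.\tag{A1}$$
Here $|1_j\rangle$ is the state with one photon in mode $j$.

For an $n\times n$ matrix $\Lambda\succeq0$, let $\tau(\Lambda)=\mathbb E|\alpha\rangle\langle\alpha|$, where $\alpha$ is a circular complex Gaussian vector with $\mathbb E\alpha\alpha^\dagger=\Lambda$. This is the centred Gaussian state whose covariance is the real form of $I+2\Lambda$. Given $\Lambda,\Lambda'$, write $X=\Lambda'-\Lambda$ and $\Lambda_s=\Lambda+sX$. The Gaussian interpolation formula reads
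$$\frac{d}{ds}\operatorname{Tr}[A\tau(\Lambda_s)]=\sum_{j,l}X_{jl}\,\mathbb E\,\partial_j\bar\partial_l\Psi(\alpha),\tag{A2}$$
where $\alpha$ has covariance $\Lambda_s$. Define
$$\|X\|_*=\max\{\operatorname{Tr}(HX):H=H^\dagger,\ \|H\|_\infty\le1,\ \operatorname{Tr}[H^2(\Lambda+\Lambda')]\le1\}.$$

**Lemma 6.** $D_{\rm tr}(\tau(\Lambda),\tau(\Lambda'))\le\frac32\|X\|_*$.

*Proof.* Let $A$ be Hermitian with $\|A\|_\infty\le1$. The right side of Eq. (A2) is $\operatorname{Tr}(XW)$, where $W_{lj}=\mathbb E\,\partial_j\bar\partial_l\Psi$ is Hermitian. Equation (A1) gives $\|W\|_\infty\le2$ and $\sum_j|\partial_j\Psi|^2\le1$.

Write $\alpha=\Lambda_s^{1/2}\xi$ with $\xi$ standard. Integration by parts gives $\mathbb E[\xi_l\,\partial_j\Psi]=(\Lambda_s^{1/2}W)_{lj}$. Bessel's inequality then yields $\operatorname{Tr}(W^2\Lambda_s)\le\sum_j\mathbb E|\partial_j\Psi|^2\le1$.

Since $\Lambda_s\succeq\min\{s,1-s\}(\Lambda+\Lambda')$, we obtain
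$$\operatorname{Tr}(XW)\le\max\{2,\min\{s,1-s\}^{-1/2}\}\,\|X\|_*.$$
The prefactor integrates to $3$ over $[0,1]$. Taking the supremum over $A$ proves the claim. $\square$

**Lemma 7 (Common frame).** *Let $G,G'\in\mathcal G_b$ have heterodyne laws at total variation distance $d<d_0$. There are a Gaussian unitary $U$, whose symplectic matrix satisfies $\|S^{-1}\|_\infty^2\le b$, and matrices $0\preceq\Lambda,\Lambda'\preceq bI$ such that*
$$G=U\tau(\Lambda)U^\dagger,\qquad D_{\rm tr}\bigl(G',U\tau(\Lambda')U^\dagger\bigr)\lesssim d,\qquad\|\Lambda'-\Lambda\|_F\lesssim d.$$

*Proof.* Let $(\Sigma,m)$ and $(\Sigma',m')$ be the moments. By (F3), $\|\Sigma-\Sigma'\|_F+\|m-m'\|_2\lesssim d$.

Take a Williamson decomposition $\Sigma=S_{\rm W}\mathsf DS_{\rm W}^{\rm T}$ and a polar decomposition $S_{\rm W}=PO$. Here $P$ is positive symplectic and $O$ is orthogonal symplectic. Since $P^2\preceq\Sigma$, the spectra of $P^2$ and $\Sigma$ lie in $[1/b,b]$. With $\Omega$ the symplectic form, $P^{-2}\Sigma P^{-2}=\Omega^{\rm T}\Sigma\Omega$. This gives the familiar geometric-mean formula (cf. Ref. [7])
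$$P^2=\Sigma^{1/2}\bigl(\Sigma^{1/2}\Omega^{\rm T}\Sigma\Omega\Sigma^{1/2}\bigr)^{-1/2}\Sigma^{1/2}.$$
A Lipschitz function of a symmetric matrix is Lipschitz in Frobenius norm with the same constant. All spectra here are bounded above and away from zero in terms of $b$. Thus $P$ and $P^{-1}\Sigma P^{-1}=O\mathsf DO^{\rm T}$ are $K$-Lipschitz functions of $\Sigma$ in that norm.

The matrix $O\mathsf DO^{\rm T}$ is the covariance of some $\tau(\Lambda)$ with $\Lambda\preceq bI$. Define $P'$ and $\Lambda'$ from $\Sigma'$ in the same way. Then $\|P-P'\|_F+\|\Lambda-\Lambda'\|_F\lesssim d$. Let $U$ implement $P$ followed by the displacement $m$.

It remains to compare $G'$ with $U\tau(\Lambda')U^\dagger$. By (F2), matching the means costs at most $Kd$. Purify $\tau(\Lambda')$ by two-mode squeezing and apply $P$ or $P'$ to the system. The resulting pure covariances $\Gamma,\Gamma'$ have spectra in $[1/(2b^2),2b^2]$ and satisfy $\|\Gamma-\Gamma'\|_F\lesssim d$. If $\lambda_i$ are the eigenvalues of $\Gamma^{-1}\Gamma'$, the squared overlap of the purifications is
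$$\det\bigl[\tfrac12(\Gamma+\Gamma')\bigr]^{-1/2}=\prod_i\cosh\bigl(\tfrac12\ln\lambda_i\bigr)^{-1/2}\ge1-\tfrac1{16}\sum_i(\ln\lambda_i)^2\ge1-Kd^2.$$
Their trace distance is therefore at most $Kd$, and the partial trace cannot increase it. $\square$

The next lemma uses the operator-ordering identities of Ref. [14]. Put $v=(1+b)/2$, and let $\hat k_j$ be the photon number of mode $j$.

**Lemma 8 (Exponential estimators).** *Let $U$ be a Gaussian unitary with $\|S^{-1}\|_\infty^2\le b$. Let $\operatorname{Re}t_j\ge0$ and $z_j=1-t_j/(1+vt_j)$. Then $|z_j|\le1$, and $U\bigl(\bigotimes_jz_j^{\hat k_j}\bigr)U^\dagger$ has an estimator of cost at most $\exp\bigl(\frac{v^2}2\sum_j|t_j|^2\bigr)$.*

*Proof.* The first claim follows from $|1+(v-1)t_j|\le|1+vt_j|$.

Let $m$ be the displacement of $U$ and $Y$ the heterodyne outcome. Add independent Gaussian noise of covariance $bI-S^{-1}S^{-\rm T}$ to $S^{-1}(Y-m)$, and convert the result into complex amplitudes $\beta_j$. On input $U|\alpha\rangle$, these are independent circular Gaussians with means $\alpha_j$ and variance $v$. A Gaussian integral gives
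$$\mathbb E\prod_j(1+vt_j)e^{-t_j|\beta_j|^2}=\prod_je^{(z_j-1)|\alpha_j|^2}=\langle\alpha|\bigotimes_jz_j^{\hat k_j}|\alpha\rangle.$$
Coherent-state expectations determine a bounded operator. Hence the product $f$ on the left is an estimator for every input state. Applying the same identity with $2\operatorname{Re}t_j$ in place of $t_j$ gives
$$\mathbb E_\rho|f|^2\le\prod_j\frac{|1+vt_j|^2}{1+2v\operatorname{Re}t_j}\le\prod_j(1+v^2|t_j|^2).\qquad\square$$

## Appendix B: Proof of Theorem 1

Set $\ell=\lceil\ln2N\rceil\le2\ln2N$. For small $c$, we have $n\ge640^2\ell^3$. Choose the kick angle in Eq. (2) so that
$$\gamma:=|e^{i\varphi}-1|^2=\tfrac1{20}\sqrt{\ell/n}.$$
Then $\gamma\le1/20$ and $n\gamma\ge32\ell^2$. A kick shifts the quadrature means by
$$d_\pm=\bigl(-\gamma,\pm\sqrt{4\gamma-\gamma^2}\bigr).$$

### 1. Two laws for the kick rate

Let $t_i=\sin^2(i\pi/2\ell)$ for $0\le i\le\ell$, and let $p_i$ be the Lagrange basis polynomials for these nodes. Note that $t_0=0$ and $t_1\ge\ell^{-2}$. Fix $0<\lambda<\ell^{-2}$ and put $c_i=p_i(\lambda)$. Then $\sum_ic_it_i^k=\lambda^k$ for $0\le k\le\ell$.

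The product formula for $p_i$ shows that $c_0\ge0$, that $|c_i|\le\lambda|p_i'(0)|$ for $i\ge1$, and that $p_i'(0)$ has sign $(-1)^{i-1}$. The Chebyshev polynomial $T_\ell(1-2t)$ equals $(-1)^i$ at $t_i$ and has derivative $-2\ell^2$ at zero. Hence $\sum_i|p_i'(0)|=2\ell^2$, and
$$\sum_{i\ge1}|c_i|\le2\lambda\ell^2.$$
Write $c_i=c_i^+-c_i^-$ and $Z=1+\sum_ic_i^-$. The probability measures
$$\pi_0=\frac1Z\Bigl(c_0\delta_0+\sum_{i\ge1}c_i^+\delta_{t_i}\Bigr),\qquad
\pi_1=\frac1Z\Bigl(\delta_\lambda+\sum_{i\ge1}c_i^-\delta_{t_i}\Bigr)$$
have equal moments up to order $\ell$. The states $\varrho_i=\varrho[\pi_i]$ satisfy
$$D_{\rm tr}(\varrho_0,\omega_0^{\otimes n})\le2\lambda\ell^2,\qquad D_{\rm tr}(\varrho_1,\omega_\lambda^{\otimes n})\le2\lambda\ell^2.\tag{B1}$$

### 2. Distance to the Gaussian class

The state $\omega_\lambda$ is $\omega_0$ displaced by a random vector $d$, which equals each of $d_\pm$ with probability $\lambda/2$ and is zero otherwise. Replace $d$ by a Gaussian vector $d'$ with the same mean and covariance. This gives a Gaussian state $\omega_{\rm G}$ with $\omega_{\rm G}^{\otimes n}\in\mathcal G_4$.

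The components of $d'$ are independent, with laws $\mathcal N(-\lambda\gamma,\lambda(1-\lambda)\gamma^2)$ and $\mathcal N(0,\lambda(4\gamma-\gamma^2))$. For both $d$ and $d'$, third moments that are odd in the second component vanish. All other third moments, and the absolute fourth moments, are $O(\lambda\gamma^2)$.

Expand $\Psi$ to third order about the input amplitude, with a fourth-order remainder. The terms of order at most two cancel. Since the derivatives of $\Psi$ are uniformly bounded for $\|A\|_\infty\le1$, we get $\|\omega_\lambda-\omega_{\rm G}\|_1=O(\lambda\gamma^2)$. Therefore
$$D_{\rm tr}(\omega_\lambda^{\otimes n},\omega_{\rm G}^{\otimes n})=O(n\lambda\gamma^2)=O(\lambda\ell).$$
With Eq. (B1), this gives $\operatorname{opt}(\varrho_i)\le K_1\lambda\ell^2$ for a universal $K_1>1$. We now choose
$$\lambda=\min\Bigl\{\frac{\eta}{K_1\ell^2},\frac1{n\gamma}\Bigr\},$$
so that $\operatorname{opt}(\varrho_i)\le\eta$.

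### 3. Distance between the two states

The overlap of $\omega_\lambda^{\otimes n}$ with $\omega_0^{\otimes n}$ is
$$[1-\lambda(1-e^{-\gamma})]^n\le e^{-n\lambda\gamma/2}\le1-\tfrac38n\lambda\gamma.$$
Consider the projector $I-\omega_0^{\otimes n}$. By Eq. (B1) and $n\gamma\ge32\ell^2$, its probability is at most $n\lambda\gamma/16$ in $\varrho_0$ and at least $5n\lambda\gamma/16$ in $\varrho_1$. This is the on–off test of Section V. It gives
$$D_{\rm tr}(\varrho_0,\varrho_1)\ge\frac{n\lambda\gamma}4=\frac14\min\Bigl\{1,\frac{\eta\sqrt n}{20K_1\ell^{3/2}}\Bigr\}.\tag{B2}$$

### 4. Indistinguishability

Let $w$ be the Wigner density of $\omega_0$, a normal density with identity covariance. The Wigner density of $\omega_t$ is $w(1+tu)$, where $\mathbb E_wu=0$ and
$$\chi:=\mathbb E_wu^2=\tfrac12\bigl(e^{|d_+|^2}+e^{d_+\cdot d_-}\bigr)-1=e^{\gamma^2}\cosh(4\gamma-\gamma^2)-1\le e^{9\gamma^2}-1\le10\gamma^2.$$
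In particular, $n\chi\le\ell/40$.

Put $m_k=\int t^k\,d(\pi_1-\pi_0)$. Then $|m_k|\le1$, and $m_k=0$ for $k\le\ell$. The Wigner densities $W_i$ of $\varrho_i$ obey
$$\frac{W_1-W_0}{w^{\otimes n}}=\sum_{J\subseteq[n]}m_{|J|}\prod_{j\in J}u(x_j).$$
The products are orthogonal in $L^2(w^{\otimes n})$. By Cauchy–Schwarz and $\binom nk\le(en/k)^k$,
$$\|W_1-W_0\|_1^2\le\sum_{k>\ell}\binom nk\chi^k\le\sum_{k>\ell}(e/40)^k\le e^{-2\ell}.$$
The laws of $N$ Wigner samples thus have total variation distance at most $Ne^{-\ell}/2\le1/4$. By (F1), the same bound holds for the outputs of any Gaussian protocol.

The two events $D_{\rm tr}(\varrho_i,\widetilde\rho)<\frac12D_{\rm tr}(\varrho_0,\varrho_1)$ are disjoint. Their probabilities under the respective inputs sum to at most $5/4$, so one of them is at most $5/8$. Equation (B2) completes the proof. $\square$

## Appendix C: Proof of Theorem 2

### 1. A bounded polynomial with prescribed slope

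**Lemma 9.** *Let $0<\vartheta\le1$, $\mu\ge0$, $a=\mu+1/\vartheta$, $M\ge a$ and $\ell=\lceil20\vartheta\sqrt{aM}\rceil$. There is a function $g(x)=\sum_{p=0}^{2\ell}c_pe^{-px/M}$ with $\sum_p|c_p|\le3\cdot9^\ell$ such that*
$$g(\mu)=1,\qquad g'(\mu)=i\vartheta,$$
*and $|g|\le1$, $|g'|\lesssim\vartheta$, $|g''|\lesssim\vartheta^2$ on $[0,\infty)$.*

*Proof.* Since $\vartheta a\ge1$, we have $\ell\le21\vartheta\sqrt{aM}$. Define
$$y(x)=M(1-e^{-x/M}),\qquad\psi(u)=2\ell\arcsin\sqrt{u/(10M)}.$$
Then $\cos\psi(u)=T_\ell(1-u/(5M))$ and $\psi'(u)=\ell/\sqrt{u(10M-u)}$. On $[a,5M]$ we have $\psi'\le10\vartheta$ and $|\psi''|\le\psi'/(2u)\le5\vartheta^2$. On $[a,5a]$ we have $\psi'\ge20\vartheta/\sqrt{50}>e\vartheta$.

Note that $y(\mu)\le a$. As $u_0$ ranges over $[a,4a]$, the angle $\psi(y(\mu)+u_0)$ therefore increases by at least $3ea\vartheta>\pi$. Choose $u_0$ where its cosine vanishes. Because $y'(\mu)\ge1/e$, there is a $\beta\in[-1,1]$ such that
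$$\sigma(x)=\beta\cos\psi(y(x)+u_0)$$
satisfies $\sigma(\mu)=0$ and $\sigma'(\mu)=\vartheta$.

For all $x\ge0$ we have $y+u_0\in[a,5M]$, $|y'|\le1$ and $|y''|\le1/M\le\vartheta$. Hence $|\sigma|\le1$, $|\sigma'|\lesssim\vartheta$ and $|\sigma''|\lesssim\vartheta^2$. Set $g=1+i\sigma-\sigma^2$. Then $|g|^2=1-\sigma^2+\sigma^4\le1$, and the claims about derivatives follow.

The argument of $T_\ell$ is an affine function of $e^{-x/M}$ whose coefficients are non-negative and sum to at most one. The Chebyshev recurrence bounds the sum of the absolute coefficients of $\sigma$ by $3^\ell$. That of $g$ is at most $1+3^\ell+9^\ell$. $\square$

### 2. Separating two thermal states

Put $\theta=\theta_0/C_L$, where $\theta_0\le1/(84v)$ is a sufficiently small constant depending on $b$. Then $n\theta^2\le L^3$.

**Lemma 10.** *Let $0\preceq\Lambda,\Lambda'\preceq bI$, $X=\Lambda'-\Lambda$, and let $U$ be as in Lemma 8. For suitable $K_0$, there is an $A\in\mathcal A_L$ with*
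$$\bigl|\operatorname{Tr}AU[\tau(\Lambda')-\tau(\Lambda)]U^\dagger\bigr|\ge\frac\theta8\min\{1,\|X\|_*\}-K\theta^2\|X\|_F.$$

*Proof.* **Weights.** Take $H$ attaining $\|X\|_*$ and diagonalise it by a passive unitary, which we absorb into $U$. Write $x_j=X_{jj}$ and $u_j=(\Lambda+\Lambda')_{jj}$. After exchanging $\Lambda$ and $\Lambda'$ if necessary, the indices with $x_j>0$ contribute at least half of $\sum_j|H_{jj}x_j|$.

Give these indices the weights $|H_{jj}|$ and all others weight zero. If the weighted sum of the $x_j$ exceeds one, rescale it to one. Then round each nonzero weight down to a power of two. The resulting $h_j\in[0,1]$ satisfy
$$h_jx_j\ge0,\qquad\sum_jh_j^2u_j\le1,\qquad\tfrac14\min\{1,\|X\|_*\}\le\sum_jh_jx_j\le1.\tag{C1}$$

**The observable.** Modes with a common weight at least $1/L$ form a *heavy* block. Each mode with $0<h_j<1/L$ forms its own *light* block. A block $B$ has weight $h_B$, size $r_B$ and photon number $Q_B=\sum_{j\in B}\hat k_j$. Put $\vartheta_B=\theta h_B$ and $\mu_B=\sum_{j\in B}\Lambda_{jj}$.

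For a heavy block, take $g_B$ from Lemma 9 with
$$a_B=\mu_B+1/\vartheta_B,\qquad M_B=a_B+(r_B^2\vartheta_B^2a_B)^{1/3}.$$
For a light block, take $g_B(x)=\exp(\zeta x-i\vartheta_B\mu_B)$, where $e^\zeta$ is the number $z$ of Lemma 8 for $t=-i\vartheta_B$. With the principal logarithm, $\operatorname{Re}\zeta\le0$ and $|\zeta-i\vartheta_B|\lesssim\vartheta_B^2$. Also $\mu_B\le b$ for a light block.

In both cases, dropping the block index, we have on $[0,\infty)$
$$|g|\le1,\quad|g'|\lesssim\vartheta,\quad|g''|\lesssim\vartheta^2,\quad|g(\mu)-1|\lesssim\vartheta^2\mu,\quad|g'(\mu)-i\vartheta|\lesssim\vartheta^2.\tag{C2}$$
Define $F=\prod_Bg_B(Q_B)$ and $A=U(\operatorname{Im}F)U^\dagger$. Since $F$ is diagonal in the Fock basis, $\|A\|_\infty\le1$.

**Cost.** Expand each heavy factor into exponentials. The bases $z=e^{-p/M_B}$ that occur satisfy
$$1-z\le2\ell_B/M_B\le42\theta\le1/(2v).$$
They arise in Lemma 8 from $t=(1-z)/[1-v(1-z)]\in[0,4\ell_B/M_B]$. By that lemma and the triangle inequality in $L^2$, the logarithm of the cost of $UFU^\dagger$ is at most
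$$K\sum_{B\ \rm heavy}\Bigl(\ell_B+\frac{r_B\ell_B^2}{M_B^2}\Bigr)+\frac{Kn\theta^2}{L^2}
\lesssim\sum_{B\ \rm heavy}\Bigl[\vartheta_Ba_B+r_B^{1/3}(\vartheta_B^2a_B)^{2/3}\Bigr]+L.\tag{C3}$$
The inequality uses the choice of $M_B$.

There are at most $2L$ heavy blocks, and their weights sum to at most $2$. Using $h_B\ge1/L$ and $\sum_Bh_B^2\mu_B\le1$, sums over heavy blocks obey
$$\sum_B\vartheta_Ba_B=\sum_B(\theta h_B\mu_B+1)\le3L,\qquad
\sum_B\vartheta_B^2a_B=\sum_B(\theta^2h_B^2\mu_B+\theta h_B)\le3\theta.$$
By Hölder's inequality,
$$\sum_Br_B^{1/3}(\vartheta_B^2a_B)^{2/3}\le n^{1/3}(3\theta)^{2/3}\le3L.$$
Thus (C3) is at most $K_0L$ for a constant $K_0$. Taking the imaginary part of the estimator shows that $A\in\mathcal A_L$.

**Response to one photon.** Fix $s\in[0,1]$. In $\tau(\Lambda_s)$, the photon numbers $k_j$ are independent Poisson variables of means $|\alpha_j|^2$ conditionally on $\alpha$. For real weights $w_j$, Wick's formula gives
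$$\operatorname{Var}\sum_jw_jk_j=\sum_jw_j^2(\Lambda_s)_{jj}+\sum_{j,l}w_jw_l|(\Lambda_s)_{jl}|^2\le(1+b)\sum_jw_j^2u_j.$$
Moreover, $\mathbb EQ_B-\mu_B=s\sum_{j\in B}x_j$. By Eq. (C1), every collection $\mathcal B$ of blocks therefore satisfies
$$\mathbb E\Bigl[\sum_{B\in\mathcal B}\vartheta_B(Q_B-\mu_B)\Bigr]^2\lesssim\theta^2,\qquad
\sum_{B\in\mathcal B}\vartheta_B^2\,\mathbb E\bigl[\mu_B+Q_B+(Q_B-\mu_B)^2\bigr]\lesssim\theta^2.\tag{C4}$$

Taylor's theorem and Eq. (C2) give
$$|g(x)-e^{i\vartheta(x-\mu)}|\lesssim\vartheta^2[\mu+x+(x-\mu)^2],\qquad
|g(x+1)-g(x)-i\vartheta|\lesssim\vartheta^2(1+|x-\mu|).$$
All factors have modulus at most one. Telescoping the first estimate and using Eq. (C4), we obtain
$$\mathbb E\Bigl|\prod_{B\in\mathcal B}g_B(Q_B)-1\Bigr|\lesssim\theta.$$
Let $\Delta_jF(k)=F(k+e_j)-F(k)$. If $j\in B$, this is the increment of $g_B$ times the product over the other blocks. Since $\vartheta_B\mathbb E|Q_B-\mu_B|\lesssim\theta$, the second Taylor estimate and Eq. (C2) yield
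$$|\mathbb E\Delta_jF-i\theta h_j|\le K\theta^2h_j,\qquad|\Delta_j\Delta_lF|\le K\theta^2h_jh_l.\tag{C5}$$
Both bounds hold trivially for modes of weight zero.

**Signal.** For $\Psi(\alpha)=\langle\alpha|F|\alpha\rangle$, differentiating the Poisson probabilities gives
$$\partial_j\bar\partial_l\Psi=\delta_{jl}\,\mathbb E[\Delta_jF\mid\alpha]+\bar\alpha_j\alpha_l\,\mathbb E[\Delta_j\Delta_lF\mid\alpha].$$
Insert this into Eq. (A2). By Eq. (C5) and Cauchy–Schwarz, the second term contributes in absolute value at most
$$K\theta^2\sum_{j,l}|X_{jl}|\,h_jh_l\,\mathbb E|\alpha_j\alpha_l|\le K\theta^2\|X\|_F\sum_jh_j^2u_j\le K\theta^2\|X\|_F.$$
Since every $h_jx_j$ is non-negative, it follows that
$$\frac d{ds}\operatorname{Im}\operatorname{Tr}[F\tau(\Lambda_s)]\ge\theta(1-K\theta)\sum_jh_jx_j-K\theta^2\|X\|_F.$$
Choose $\theta_0$ so that $K\theta\le1/2$. Integrating over $s$ and using Eq. (C1) proves the lemma. $\square$

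### 3. Proof of Proposition 4

Let $d_*$ be the supremum in Eq. (1). The POVM element of any heterodyne event belongs to $\mathcal A_L$. The heterodyne laws of $G$ and $G'$ therefore have total variation distance at most $d_*$.

If $d_*\ge d_0$, Eq. (1) is immediate. Otherwise, apply Lemma 7 and put $G''=U\tau(\Lambda')U^\dagger$. Lemma 10 gives
$$\frac\theta8\min\{1,\|X\|_*\}\le d_*+2D_{\rm tr}(G',G'')+K\theta^2\|X\|_F\lesssim d_*.$$
By Lemma 6,
$$D_{\rm tr}(G,G')\le\tfrac32\min\{1,\|X\|_*\}+D_{\rm tr}(G'',G')\lesssim d_*/\theta\lesssim C_Ld_*.\qquad\square$$

### 4. The sample bound

Covariances in $\mathcal G_b$ satisfy $\|\Sigma^{-1}\|_\infty\le b$. By (F2) and a volume bound in parameter space, the net can be chosen with $\ln|\mathcal N|\lesssim n^2\ln(n/\varepsilon)$.

At most $|\mathcal N|^2$ observables are selected, each with an estimator of variance at most $e^{2K_0L}$. The median-of-means bound and a union bound show that the stated $N$ gives $|\widehat a_A-\operatorname{Tr}(A\varrho)|\le\varepsilon$ for all of them, with probability at least $1-\delta$.

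On this event, choose $G_*\in\mathcal N$ with $D_{\rm tr}(\varrho,G_*)\le\operatorname{opt}(\varrho)+\varepsilon$. Its objective value in step 4 of Algorithm 1 is at most $2\operatorname{opt}(\varrho)+3\varepsilon$, and that of $\widetilde G$ is no larger. Every selected observable thus satisfies
$$|\operatorname{Tr}A(\widetilde G-G_*)|\le4\operatorname{opt}(\varrho)+6\varepsilon.$$
Apply Proposition 4 with the observable selected for this pair. It gives $D_{\rm tr}(\widetilde G,G_*)\lesssim C_L[\operatorname{opt}(\varrho)+\varepsilon]$. The triangle inequality proves Theorem 2. $\square$
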